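# A short proof of global convergence for a nonmonotone trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Rashidi proved that the gradients generated by their nonmonotone trust-region method tend to zero. We give a simpler proof under the assumptions they use: a lower bound on the objective, a Lipschitz gradient, bounded model Hessians, a Cauchy decrease, a positive acceptance threshold, and Zhang–Hager averaging parameters bounded away from one. In one step, the squared gradient norm can fall by at most a fixed multiple of the Cauchy decrease bound. These bounds are summable over the accepted steps, so the gradient norms have a limit, and the radius rule forces it to be zero. The proof uses no subsequences, exit indices or sums of step lengths.

*Keywords:* Unconstrained optimization, trust-region method, nonmonotone technique, global convergence.
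*AMS Subject Classification 2010:* 90C30, 65K05.

## 1 Introduction

Trust-region methods minimize a smooth function by repeatedly reducing a quadratic model inside a ball of adjustable radius. Their convergence theory goes back to Powell [9], who showed that the gradients $g_k$ satisfy $\liminf\|g_k\|=0$. Thomas in [12] obtained the stronger conclusion $\|g_k\|\to0$ for a positive acceptance threshold.

Nonmonotone methods compare the trial value with a reference value that may exceed the current one. Grippo et al. in [6] used a maximum of recent values, and Zhang and Hager in [13] used a weighted average, which Mo et al. in [7] carried over to trust regions. Amini and Rashidi in [1] proposed to accept steps by a nonmonotone ratio while updating the radius mainly by the monotone one. Their main theorem [1, Theorem 2] states that $\|g_k\|\to0$ for the averaged version of this method, under the assumptions recalled in Sections 2 and 3.

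There are two standard proofs of such a result. The first, used in [1] and [4, Theorem 6.4.6], establishes the lower limit and then excludes infinitely many passages of $\|g_k\|$ from above $2\varepsilon$ to below $\varepsilon$. A compact recent version is in Antil [2, Theorem 4.6]. The second, due to Shultz et al. [11] and presented in [8, Theorem 4.6], follows the iterates until they leave a ball on which the gradient is large. The recent general theory of Rieussec and Bastin [10, Theorem 2.4] also relies on these two proofs. Both select an exit index, add up the step lengths before it, and treat the two terms of the minimum in the Cauchy bound separately. Curtis et al. in [5] avoid this work by making the radius proportional to $\|g_k\|$, but that changes the algorithm.

This paper replaces the exit argument by the one-step inequality
$$\|g_k\|^2-\|g_{k+1}\|^2\le 2K\,\|g_k\|\min\{\Delta_k,\|g_k\|/K\},$$
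where $\Delta_k$ is the radius and $K$ bounds the Lipschitz constant and the model Hessians. Its proof takes two lines, and its right-hand side is a multiple of the Cauchy bound. Everything else we need is already needed for the lower limit alone, so the simplification also applies to the classical monotone method.

Those remaining ingredients are known, and we prove them in full. Lemma 1 is the telescoping argument of [7, 13]. Lemma 2 is the usual estimate for a failed step; see [10, Corollary 2.3]. The last paragraph of the main proof is the classical argument for the lower limit. Proving that a squared gradient norm converges by summing its increases is familiar in stochastic approximation; see [3, Corollary 4.12]. Here we sum its *decreases*, which are automatically bounded by $\|g_k\|^2$, however long the step. We have not seen this observation used for trust-region methods.

The paper is organized as follows. Section 2 states the algorithm, and Section 3 contains the whole proof. Section 4, which the proof does not use, examines the Lipschitz assumption and the maximum reference value. Section 5 concludes. The second-order statements of [1], which are deduced there from [4], are not considered.

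## 2 Algorithmic framework

Consider the problem of minimizing $f:\mathbb R^n\to\mathbb R$. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. Given a symmetric matrix $B_k$, the model is
$$m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd .$$
For a trial step $d_k$ and a reference value $C_k$, put
$$\mathrm{Pred}_k=f_k-m_k(d_k),\qquad \rho_k=\frac{f_k-f(x_k+d_k)}{\mathrm{Pred}_k},\qquad \hat\rho_k=\frac{C_k-f(x_k+d_k)}{\mathrm{Pred}_k}.$$

The following is the method NTRM-2 of [1], run without a tolerance or an iteration limit. We give every trial its own index, so an inner cycle of [1] becomes a run of rejected trials.

**Algorithm A: Nonmonotone trust-region framework**

**Input:** $x_0\in\mathbb R^n$, $\Delta_0>0$, $0<\mu_1<\mu_2<1$, $0<\gamma_1<1<\gamma_2$, $0\le\eta_{\max}<1$ and an integer $\mathscr I\ge1$. Set $C_0=f_0$, $Q_0=1$ and $\mathtt{Flag}=0$.

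**For** $k=0,1,\dots$, as long as $g_k\ne0$:

**Step 1.** Choose $B_k$ and a step $d_k$ with $\|d_k\|\le\Delta_k$.

**Step 2.** Apply the first case that holds.

- (a) If $\rho_k\ge\mu_2$, set $\Delta_{k+1}=\max\{\Delta_k,\gamma_2\|d_k\|\}$ and increase $\mathtt{Flag}$ by one.
- (b) If $\mathtt{Flag}\ge\mathscr I$ and $\hat\rho_k\ge\mu_2$, set $\Delta_{k+1}=\max\{\Delta_k,\gamma_2\|d_k\|\}$.
- (c) If $\rho_k\ge\mu_1$, set $\Delta_{k+1}=\Delta_k$.
- (d) Otherwise, set $\Delta_{k+1}=\gamma_1\|d_k\|$ and $\mathtt{Flag}=0$.

**Step 3.** If $\hat\rho_k<\mu_1$ or case (d) occurred, *reject* the trial and keep $x_k$, $Q_k$ and $C_k$ unchanged. Otherwise *accept* it, choose $\eta_k\in[0,\eta_{\max}]$, and set
$$x_{k+1}=x_k+d_k,\qquad Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}}.\tag{1}$$

We denote the set of accepted indices by $S$.

**Remark 1.** These conventions are those of the analysis in [1]. The acceptance test $\hat\rho_k\ge\mu_1$ is its Definition 1, the proof of its Lemma 5 requires $\eta_{\max}<1$, and the proof of its Theorem 2 requires $\mu_1>0$.

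## 3 Global convergence properties

We use the assumptions of [1], with one constant $K>0$ for the two upper bounds.

**(H1)** The function $f$ is continuously differentiable and bounded below on $L(x_0)=\{x: f(x)\le f_0\}$.

**(H2)** $\|B_k\|\le K$ for all $k$.

**(H3)** There is $\kappa\in(0,1)$ such that $\mathrm{Pred}_k\ge\kappa\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}$ for all $k$, where $\|g_k\|/0=\infty$.

**(L)** $\|g(x)-g(y)\|\le K\|x-y\|$ on a convex set containing all iterates and trial points.

In [1], $f$ is twice continuously differentiable, and (L) is the standing condition given in equation (10) and the display after it. Example 1 below shows that it cannot be omitted.

Define
$$p_k=\|g_k\|\min\{\Delta_k,\|g_k\|/K\}.$$
By (H2) and (H3), every trial satisfies
$$\mathrm{Pred}_k\ge\kappa p_k>0.\tag{2}$$
In particular $d_k\neq0$, so the radii stay positive.

**Lemma 1.** *Suppose that (H1)–(H3) hold. Then $f_k\le C_k\le f_0$ for all $k$, and $\sum_{k\in S}p_k<\infty$.*

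*Proof.* By induction, $1\le Q_k\le1/(1-\eta_{\max})$. For $k\in S$ we have $C_k-f_{k+1}\ge\mu_1\kappa p_k$ by (2), and (1) reads $C_{k+1}=C_k-(C_k-f_{k+1})/Q_{k+1}$. Hence
$$f_{k+1}\le C_{k+1}\le C_k-(1-\eta_{\max})\mu_1\kappa\,p_k.\tag{3}$$
A rejected trial changes neither $f_k$ nor $C_k$. Thus $f_k\le C_k\le f_0$ for all $k$, and $C_k$ is bounded below by (H1). Summing (3) finishes the proof. □

Since $C_k\ge f_k$ gives $\hat\rho_k\ge\rho_k$, *a trial is rejected only in case (d)*.

**Lemma 2.** *Suppose that (H1)–(H3) and (L) hold. If $\rho_k<\mu_1$, then $\|d_k\|\ge c\|g_k\|$, where $c=(1-\mu_1)\kappa/K$.*

*Proof.* Since $c<1/K$, we may assume $\|d_k\|\le\|g_k\|/K$, so that $p_k\ge\|g_k\|\|d_k\|$. By (2), and by Taylor's formula with (L) and (H2),
$$(1-\mu_1)\kappa\|g_k\|\|d_k\|\le(1-\rho_k)\mathrm{Pred}_k=f(x_k+d_k)-m_k(d_k)\le K\|d_k\|^2 .$$
Divide by $K\|d_k\|$. □

We can now prove Theorem 2 of [1], which contains its Theorem 1.

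**Theorem 1.** *Suppose that (H1)–(H3) and (L) hold. Then Algorithm A either stops at a stationary point or satisfies*
$$\lim_{k\to\infty}\|g_k\|=0 .$$

*Proof.* Suppose that the algorithm does not stop. The difference $\|g_k\|-\|g_{k+1}\|$ is at most $K\Delta_k$ by (L), and it is trivially at most $\|g_k\|$. Since $u^2-v^2\le2u(u-v)$ for all real $u,v$,
$$\|g_k\|^2-\|g_{k+1}\|^2\le2\|g_k\|\min\{K\Delta_k,\|g_k\|\}=2Kp_k.\tag{4}$$
For $k\notin S$ the left-hand side is zero. Therefore the sequence
$$\|g_k\|^2+2K\sum_{j\in S,\ j<k}p_j$$
is nondecreasing. The sums converge by Lemma 1, so $\|g_k\|$ has a limit in $[0,\infty]$.

If this limit is not zero, then $\varepsilon=\inf_k\|g_k\|>0$. The radius decreases only in case (d), and then $\Delta_{k+1}\ge\gamma_1c\varepsilon$ by Lemma 2. Hence
$$\Delta_k\ge\min\{\Delta_0,\gamma_1c\varepsilon\}>0\quad\text{for all }k.\tag{5}$$
Thus $p_k$ is bounded away from zero, and $S$ is finite by Lemma 1. Every sufficiently late trial is therefore in case (d) and has $\Delta_{k+1}\le\gamma_1\Delta_k$. This contradicts (5). □

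No separate lemma on the inner cycles is needed. An infinite run of rejections would keep $g_k$ constant and nonzero, which Theorem 1 excludes.

**Remark 2.** The proof is unchanged if case (b) is deleted, which gives NTRM-1 of [1]. It is also unchanged if trials in case (d) are accepted whenever $\hat\rho_k\ge\mu_1$, as the informal description in [1] suggests. The choice $\eta_{\max}=0$ gives the monotone method.

**Remark 3.** Suppose that (H1)–(H3) hold, $f$ is twice continuously differentiable and $L(x_0)$ is bounded. Then (L) holds after increasing $K$. Indeed, Lemma 1 keeps the iterates in $L(x_0)$. The radius grows only at accepted trials, so $\Delta_k\le\max\{\Delta_0,\gamma_2\operatorname{diam}L(x_0)\}$. All trust regions thus lie in one ball, on which the Hessian is bounded.

## 4 Scope of the theorem

We first show that the theorem of [1] must be read together with its standing condition (L).

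**Example 1.** Take $n=1$, $x_0=0$, $\Delta_0=\gamma_1=\frac12$ and $B_k=1$, and solve the subproblems exactly. Fix $\nu$ with $\mu_1<\nu<\min\{\mu_2,3\mu_1/2\}$. For each integer $i\ge0$, cut $[i,i+1]$ into cells of length $h_i=2^{-i-2}$. Choose a smooth decreasing function $f$ such that

- $f'(i)=-1$, and $f'=-h_i$ at the nodes inside $(i,i+1)$;
- $f$ drops by $\nu(h_i-h_i^2/2)$ across the first cell of $[i,i+1]$, and by $\nu h_i^2/2$ across each other cell.

Such a function exists, because we have prescribed only negative values of $f'$ on a locally finite set and negative integrals between consecutive nodes. The drop across $[i,i+1]$ is at most $2h_i$, so $f$ is bounded below. Thus (H1)–(H3) hold, with $\kappa=\frac12$.

Suppose that the algorithm is at $i$ with radius $2h_i$ and $\mathtt{Flag}=0$, as it is initially. The first trial has ratio $\nu/(2-2h_i)<\mu_1$. It is rejected, and the radius becomes $h_i$. Each following trial crosses one cell with ratio $\nu$, until $i+1$ is reached with radius $h_i=2h_{i+1}$ and $\mathtt{Flag}=0$. Hence $|g_k|=1$ infinitely often.

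The closing remark of [1, Section 3] states that the results carry over to the method NTRG-2. Counting accepted trials only, this method replaces $C_k$ by
$$A_k=\max_{0\le j\le m(k)}f_{k-j},\qquad m(0)=0,\quad 0\le m(k)\le\min\{m(k-1)+1,N\}.\tag{6}$$
For general matrices satisfying (H2), the extension needs a further assumption.

**Example 2.** Let $f(x)=x^2/2$, $m(k)=\min\{k,1\}$, $\mathscr I=1$ and $\Delta_0=4$. With $t_i=(1-\mu_2)2^{-i}$, put
$$x_{2i}=1+2t_i,\qquad x_{2i+1}=-t_i,\qquad B_k=\frac{x_k}{x_k-x_{k+1}}\in(0,1).$$
The minimizer of $m_k$ is $x_{k+1}-x_k$, and its length is less than $4$. Direct calculation with the reference value (6) gives
$$\rho_{2i}=1-\frac{t_i}{1+2t_i}>\mu_2,\qquad \rho_{2i+1}<0,\qquad \hat\rho_{2i+1}=\frac{2+3t_i}{1+2t_i}>1 .$$
So cases (a) and (b) alternate, the radius never decreases, and the method generates this sequence. Assumptions (H1)–(H3) and (L) hold, yet $g_{2i}\to1$. These $B_k$ do not come from a secant update, so the example does not concern the BFGS implementation tested in [1].

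The step bound used by Grippo et al. in [6] restores the conclusion.

**Proposition 1.** *Suppose that (H1)–(H3) and (L) hold, and that $\|d_k\|\le\beta\|g_k\|$ for some $\beta>0$ and all $k\in S$. Then Theorem 1 remains true with $C_k$ replaced by (6).*

*Proof.* The proof of Theorem 1 needs only two facts about the reference value: it is at least $f_k$, and $\sum_{k\in S}p_k<\infty$. The first is clear. For the second, assume that $S$ is infinite and count accepted trials only. Then $\Delta_{k+1}\le\gamma_2\Delta_k$ and $\|g_{k+1}\|\le(1+K\beta)\|g_k\|$. Hence $p_{k+1}\le\Gamma p_k$, where $\Gamma=\max\{\gamma_2,1+K\beta\}^2$.

Acceptance gives $f_{j+1}\le A_j-\mu_1\kappa p_j$. Thus $A_k$ is nonincreasing, and it is bounded below by (H1). Taking the maximum over $k\le j\le k+N$ yields
$$A_{k+N+1}\le A_k-\mu_1\kappa\,\Gamma^{-N}p_{k+N}.$$
Summing over $k$ proves that $\sum p_k<\infty$. □

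## 5 Conclusion

Under (H1)–(H3) and (L), the first-order convergence theorem of Amini and Rashidi follows from two standard estimates and inequality (4). That inequality makes the squared gradient norm monotone up to a summable error. The full limit therefore needs only a few lines more than the lower limit, and the usual study of blocks of iterations can be omitted.
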